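\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Concavity Behind the Schwarzian:\\Gradient Descent on Scalar Chains of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Past the edge of stability, gradient descent can settle on a cycle instead of a minimum. For balanced linear chains, Hofmann showed that these cycles are governed by a family of one-dimensional maps, running from a cubic to a Ricker-type limit, whose Schwarzian derivative is negative on the principal branch at every depth. This paper gives a short proof of that theorem. At finite depth, the derivative of the map is a product of powers of two trinomials of the same form. Each has log-concave modulus on either side of its zero, and the sign of the Schwarzian follows.

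The argument proves a stronger inequality and extends beyond the principal branch. As a consequence, at every depth and learning rate there is at most one attracting or neutral cycle on the positive half-line, and one critical orbit finds it.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

P\'olya advised problem solvers that \textit{the more ambitious plan may have more chances of success} \cite{polya}. The proof below is a small instance of his advice. An inequality that takes some work to verify becomes easy once one of its helpful terms is given up.

The inequality comes from the study of large learning rates. Neural networks often train with their sharpness near the local stability limit \cite{cohen}. In quadratic regression and deep linear networks, larger steps lead to cycles and then to chaos \cite{chen,ghosh}. Hofmann~\cite{hofmann} treats balanced scalar chains of all depths through one family of maps \(h_c^{(\varepsilon)}\), where \(\varepsilon\) is the reciprocal depth and \(c\) the scaled learning rate. The structural theorem of that analysis \cite[Proposition~12]{hofmann} says that, for all \(0\le\varepsilon\le1\) and \(c>0\), the map \(h=h_c^{(\varepsilon)}\) satisfies
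\[
    Sh:=\frac{h'''}{h'}-\frac32\left(\frac{h''}{h'}\right)^2<0
\]
at the noncritical points of its principal branch. This is what allows the attracting cycles to be read off from a critical orbit at every depth. The results of \cite{hofmann} are presented as a sequence of propositions, and we take this one as the main theorem.

We ask why the sign is the same throughout the family. Our answer starts from the standard identity
\begin{align}
    Sh=(\log|h'|)''-\frac12\left(\frac{h''}{h'}\right)^2 .
    \label{eq:schwarzian}
\end{align}
We discard the square and show that the first term is already negative. That term is additive over the factors of \(h'\), so the factors can be examined one at a time.

\medskip
\emph{Part I} defines the maps, recovers their large-depth limit, and proves the theorem. The whole proof of the theorem is in Sections~\ref{sec:trinomial} and~\ref{sec:factors}. It uses only the definition of the maps and elementary calculus.

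\medskip
\emph{Part II} draws the dynamical consequence: one critical orbit detects every attracting cycle. The factored and stochastic models of \cite{hofmann} are not revisited here.

\part{The Maps}

\section{The Depth Family}
\label{sec:family}

\subsection{Quotient Maps}

Gradient descent on \(\ell_n(x)=(x^{2n}-1)^2/(4n)\), with learning rate \(c/n\), is the iteration
\[
    x\mapsto x\left(1-\frac cn\,x^{2n-2}(x^{2n}-1)\right).
\]
Put \(u=x^{2n}\) and \(\varepsilon=1/n\). The factor in parentheses becomes
\begin{align}
    b(u)=1+\varepsilon c\,u^{1-\varepsilon}-\varepsilon c\,u^{2-\varepsilon},
    \label{eq:b}
\end{align}
and \(u\) is multiplied by \(b(u)^{2n}\). For real \(\varepsilon\in[0,1]\), \(c>0\), and \(u>0\), we therefore define
\begin{align}
    h(u)=h_c^{(\varepsilon)}(u)=
    \begin{cases}
        u\,|b(u)|^{2/\varepsilon}, & 0<\varepsilon\le1,\\[1mm]
        u\exp\{2c\,u(1-u)\}, & \varepsilon=0 .
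    \end{cases}
    \label{eq:h}
\end{align}
The \emph{principal branch} is the set where \(b>0\), and there \eqref{eq:h} is the family of \cite{hofmann}. For \(\varepsilon=1/n\), the formula also describes gradient descent exactly where \(b\le0\).

\subsection{The Ricker Endpoint}

The two lines of \eqref{eq:h} belong together. With \(\gamma=c\,u^{1-\varepsilon}(u-1)\), both are given on the principal branch by
\[
    h_c^{(\varepsilon)}(u)
    =u\exp\left\{-2\int_0^1\frac{\gamma}{1-t\varepsilon\gamma}\,dt\right\}.
\]
The denominator lies between \(1\) and \(b(u)\). The right-hand side is therefore real analytic in \((\varepsilon,c,u)\) on the open set where \(u>0\) and \(b>0\). For fixed \(c\) and compact \(K\subset(0,\infty)\), this set contains all \(u\in K\) once \(|\varepsilon|\) is small. The mean value theorem in \(\varepsilon\) now proves the following.

\begin{proposition}[Large-depth limit]
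\label{prop:limit}
For fixed \(c>0\),
\[
    h_c^{(1/n)}(u)=u\exp\{2c\,u(1-u)\}+O(1/n)
\]
uniformly on compact subsets of \((0,\infty)\). The same rate holds for each derivative in \(u\).
\end{proposition}

\subsection{History and Related Work}

Exponential one-hump maps go back to Ricker~\cite{ricker}. The case \(n=1\) is, in an affine coordinate, the cubic map whose training phases were classified by Chen et al.~\cite{chen}. The depth family, its limit, and its analytic dependence on \(\varepsilon\) are due to Hofmann \cite[Sections~3.2 and~4.2]{hofmann}. Proposition~\ref{prop:limit} is included for completeness and is not used below.

\section{The Sign of the Schwarzian}
\label{sec:sign}

\subsection{One Trinomial}
\label{sec:trinomial}

Consider, for \(u>0\),
\begin{align}
    T(u)=1+\beta u^p-\alpha u^{p+1},
    \qquad
    \alpha,\beta>0,\quad 0\le p\le1 .
    \label{eq:trinomial}
\end{align}
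We show that \(T\) has a single, simple zero, and that \((\log|T|)''<0\) elsewhere. For \(p=0\) this is clear, since \(T=1+\beta-\alpha u\). Let \(p>0\), and recall that any positive \(C^2\) function \(F\) satisfies
\[
    (\log F)''=\frac{F''}{F}-\left(\frac{F'}{F}\right)^2\le\frac{F''}{F}.
\]

\emph{Where \(T>0\).} Since \((u^p)''\le0\) and \((u^{p+1})''>0\), we have \(T''<0\). Hence \((\log T)''<0\).

\emph{Where \(T<0\).} Take out a power of \(u\):
\[
    -T(u)=u^p\,k(u),
    \qquad
    k(u)=\alpha u-\beta-u^{-p}.
\]
The function \(k\) is concave, and here it is positive. Hence
\[
    (\log|T|)''=-\frac{p}{u^2}+(\log k)''<0 .
\]

Finally, \(k'>0\) on \((0,\infty)\), and \(k\) runs from \(-\infty\) to \(+\infty\). So \(T=-u^pk\) has exactly one zero, at which \(T'<0\). We have proved the following.

\begin{proposition}[Log-concave trinomials]
\label{prop:trinomial}
A function \(T\) of the form \eqref{eq:trinomial} has exactly one positive zero, and \(T'<0\) there. At every other \(u>0\),
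\[
    (\log|T|)''<0 .
\]
\end{proposition}

\subsection{Two Factors}
\label{sec:factors}

Let \(0<\varepsilon\le1\). Differentiating \eqref{eq:h} once gives
\begin{align}
    h'=\operatorname{sign}(b)\,|b|^{2/\varepsilon-1}\,q,
    \qquad
    q=b+\frac2\varepsilon\,u\,b' ,
    \label{eq:hprime}
\end{align}
and by \eqref{eq:b},
\begin{align}
    q(u)=1+(2-\varepsilon)c\,u^{1-\varepsilon}-(4-\varepsilon)c\,u^{2-\varepsilon}.
    \label{eq:q}
\end{align}
Both \(b\) and \(q\) have the form \eqref{eq:trinomial}, with \(p=1-\varepsilon\). Since \(2/\varepsilon-1>0\), Proposition~\ref{prop:trinomial} gives, wherever \(h'\ne0\),
\[
    (\log|h'|)''
    =\left(\frac2\varepsilon-1\right)(\log|b|)''+(\log|q|)''<0 .
\]
For \(\varepsilon=0\) we have \(h'=e^{2cu(1-u)}q\), with \(q\) still given by \eqref{eq:q}. Thus
\[
    (\log|h'|)''=-4c+(\log|q|)''<0 .
\]
Together with \eqref{eq:schwarzian}, this completes the proof of the main theorem, in the following stronger form.

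\begin{proposition}[Negative Schwarzian at every depth]
\label{prop:main}
Let \(0\le\varepsilon\le1\) and \(c>0\). The map \(h=h_c^{(\varepsilon)}\) satisfies
\[
    Sh(u)\le(\log|h'|)''(u)<0
    \qquad
    \text{for all }u>0\text{ with }h'(u)\ne0 .
\]
In particular, \(Sh<0\) at every noncritical point of the principal branch.
\end{proposition}

\begin{remark}
The range of \(\varepsilon\) cannot be continued past \(1\). For \(1<\varepsilon<2\) and \(0<u<1\), the same formula defines
\[
    h(u)=u^sR(u),
    \qquad
    s=\frac2\varepsilon-1\in(0,1),
    \qquad
    R(u)=\bigl(\varepsilon c(1-u)+u^{\varepsilon-1}\bigr)^{2/\varepsilon}.
\]
As \(u\downarrow0\), the factor \(R\) has a positive limit and \(u^jR^{(j)}(u)\to0\) for \(j=1,2,3\). Hence \(u^2Sh(u)\) tends to its value for the pure power \(u^s\), which is \((1-s^2)/2>0\).
\end{remark}

\subsection{History and Related Work}

The inequality \(Sh<0\) on the principal branch is Hofmann's, and the only earlier proof for the whole family that we know is in \cite[Appendix~C.1]{hofmann}. It takes three derivatives of \(\log h\) and expands the numerator of \(Sh\) as a quartic in an auxiliary variable, with coefficients built from three further auxiliary functions. One sign case is settled by absorbing the two highest terms into a lower one. The other needs a change of variables and a discriminant computation. Working with \(\log|h'|\) removes these steps, because each summand has the right sign by itself.

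The use of \eqref{eq:schwarzian} factor by factor is classical. It is the textbook proof that a nonlinear polynomial whose critical points are all real has negative Schwarzian; see Singer~\cite{singer} and Devaney~\cite{devaney}. For real-rooted polynomials \(T\), the bound \((\log|T|)''\le0\) is Laguerre's inequality; see \cite{cardon}. That argument handles the endpoints \(\varepsilon=1\) and \(\varepsilon=0\), where \(h'\) is a real-rooted quadratic, multiplied in the second case by a Gaussian. Between the endpoints, fractional powers of \(u\) prevent a splitting into linear factors. The step added here is Proposition~\ref{prop:trinomial}, which lets \(b\) and \(q\) stand in for the linear factors.

\part{The Orbits}

\section{Attracting Cycles}
\label{sec:cycles}

\subsection{Critical Points}

Proposition~\ref{prop:trinomial} also locates the critical points. Let \(u_{\mathrm{crit}}\) be the positive zero of \(q\). For \(\varepsilon>0\), let \(u_{\mathrm{out}}\) be the positive zero of \(b\), so that the principal branch is \((0,u_{\mathrm{out}})\). By \eqref{eq:hprime},
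\[
    q(u_{\mathrm{out}})=\frac2\varepsilon\,u_{\mathrm{out}}\,b'(u_{\mathrm{out}})<0,
\]
and hence \(u_{\mathrm{crit}}<u_{\mathrm{out}}\). For every \(\varepsilon\in[0,1]\), the derivative \(h'\) equals \(q\) times a positive smooth function on the principal branch. Thus \(h''(u_{\mathrm{crit}})<0\), which proves the following.

\begin{proposition}[One hump]
\label{prop:critical}
The only critical point of \(h\) on the principal branch is \(u_{\mathrm{crit}}\), a nondegenerate maximum. For \(\varepsilon>0\) there is exactly one further positive critical point, \(u_{\mathrm{out}}\), and \(h(u_{\mathrm{out}})=0\).
\end{proposition}

\subsection{One Orbit Suffices}

Set \(h(0)=0\). This fixed point is not attracting, because \(h(u)>u\) for \(0<u<1\). It absorbs the orbit of \(u_{\mathrm{out}}\), so only one critical orbit is left to approach a cycle. Since Proposition~\ref{prop:main} holds on both sides of \(u_{\mathrm{out}}\), we can also treat cycles along which the weight \(x\) changes sign.

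\begin{proposition}[At most one attracting cycle]
\label{prop:cycles}
Let \(0\le\varepsilon\le1\) and \(c>0\). If a cycle of \(h\) in \((0,\infty)\) has multiplier \(\mu\) with \(|\mu|\le1\), then the orbit of \(u_{\mathrm{crit}}\) converges to it. In particular, there is at most one such cycle.
\end{proposition}

Appendix~\ref{app:cycles} contains the proof.

\subsection{History and Related Work}

The link between negative Schwarzian and critical orbits is due to Singer~\cite{singer}, with related work by Allwright~\cite{allwright}; see de Melo and van Strien~\cite{demelo} for a full account. The appendix follows Singer's argument. We write it out because our domain is unbounded and \(h\) need not be \(C^3\) at \(0\) or at \(u_{\mathrm{out}}\).

The first sentence of Proposition~\ref{prop:critical} is, at finite depth, \cite[Proposition~11]{hofmann}. Proposition~\ref{prop:cycles} strengthens \cite[Corollary~1]{hofmann}, which assumes that the immediate basin lies on the principal branch and allows a boundary point in place of the critical point.

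\section{Conclusion}

The Schwarzian is negative at every depth because differentiation preserves the form of the update factor. Passing from \(b\) to \(q\) changes two positive coefficients and nothing else, and every trinomial of this form has log-concave modulus on each side of its zero. Depth enters only through the condition \(0\le1-\varepsilon\le1\), and the learning rate only through its sign. The same observation gives the one-hump shape and, through Singer's argument, rules out coexisting attracting cycles of the quotient map.

\part{Appendix}
\appendix

\section{Derivations for Section~\ref{sec:cycles}: Attracting Cycles}
\label{app:cycles}

\begin{proof}[Proof of Proposition~\ref{prop:cycles}]
The map \(h\) is a \(C^1\) self-map of \([0,\infty)\). It is smooth and positive except at \(0\) and, when \(\varepsilon>0\), at \(u_{\mathrm{out}}\). Let \(z>0\) lie on a cycle of period \(m\) with \(|\mu|\le1\), and let \(f=h^{2m}\) be the \(2m\)-th iterate. Then \(f(z)=z\) and \(f'(z)=\mu^2\le1\).

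\emph{Reduction.} It suffices to find \(y>0\) with \(f'(y)=0\) and \(f^j(y)\to z\). By the chain rule, the \(h\)-orbit of such a point contains a critical point, whose orbit then converges to the cycle. That critical point cannot be \(u_{\mathrm{out}}\), which is sent to \(0\). So it is \(u_{\mathrm{crit}}\). If \(\mu=0\), take \(y=z\). From now on, assume \(\mu\ne0\).

\emph{A contracting side.} Let \(J\) be the component of \(\{u>0:f'(u)>0\}\) containing \(z\). For \(u\in J\), the points \(u,h(u),\ldots,h^{2m-1}(u)\) are noncritical, and hence also nonzero. Thus \(f\) is smooth on \(J\). Proposition~\ref{prop:main} and the composition rule
\[
    S(f_1\circ f_2)=\bigl((Sf_1)\circ f_2\bigr)(f_2')^2+Sf_2
\]
give \(Sf<0\) on \(J\). The function \(\rho=(f')^{-1/2}\) therefore satisfies
\[
    \rho''=-\tfrac12\,\rho\,Sf>0,
    \qquad
    \rho(z)\ge1 .
\]
Away from \(z\), it lies strictly above its tangent at \(z\). Hence \(\rho>1\), that is, \(0<f'<1\), on at least one component \(I\) of \(J\setminus\{z\}\). Let \(y\in[0,\infty]\) be the endpoint of \(I\) other than \(z\).

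\emph{The endpoint is finite.} Otherwise \(z<f(u)<u\) for all \(u>z\). If \(\varepsilon>0\), then \(|b(u)|\to\infty\), so \(h(u)>u\) for all large \(u\), and hence \(f(u)>u\) there. If \(\varepsilon=0\), then \(h(u)\to0\) as \(u\to\infty\), and hence \(f(u)\to0\). Each case is a contradiction.

\emph{The endpoint is attracted.} By the mean value theorem, \(f(u)\) lies strictly between \(u\) and \(z\) for every \(u\in I\cup\{y\}\). Since \(f(0)=0\), this excludes \(y=0\). It also shows that \(f^j(y)\) converges monotonically to a fixed point in the closure of \(I\), which can only be \(z\). Finally, \(y\) is an endpoint of \(J\) inside \((0,\infty)\), so \(f'(y)=0\).

Uniqueness follows because one orbit cannot converge to two different cycles.
\end{proof}

\section{A Short Toolbox}

\paragraph{Cycles and multipliers.}
If \(h^m(z)=z\) with \(m\ge1\) minimal, the orbit of \(z\) is a cycle of period \(m\), and \(\mu=(h^m)'(z)\) is its multiplier. The cycle is called neutral when \(|\mu|=1\). A cycle that attracts all nearby points has \(|\mu|\le1\).

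\paragraph{Log-concavity.}
A positive function is log-concave if its logarithm is concave. Positive concave functions have this property. Unlike concavity, it always survives products and positive powers. This is why the exponent \(2/\varepsilon-1\), which grows with depth, causes no difficulty.

\end{document}
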